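# A Short Proof of Safe Passage through a Trapezoid Virtual Tube Whose Walls Never Push Backward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Bai and Quan designed a saturated potential field controller for a swarm in a trapezoid virtual tube. Their main theorem says that all agents arrive safely near the finishing line if the wall forces never point backward in the tube and two smoothing parameters are small. We give a short, self-contained proof. The forces between agents cancel in the sum, so the energy falls at a fixed rate until the last agent arrives. This replaces the invariant set theorem and the induction over agents, and gives explicit constants. We read the theorem with repulsive walls, with parameters chosen after the initial positions, and with its tacit premise that no agent backs out through the entrance. Examples show that the last two points are needed in general. For sufficiently long wall panels, we remove the premise about the entrance.

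## I. Introduction

A swarm that crosses a cluttered area has to make progress while its members stay clear of obstacles and of one another. Artificial potential fields [1] suit large swarms, because each agent only adds up a few locally computed forces. Their known weakness is that these forces can balance before the goal is reached.

A virtual tube replaces the obstacles by the walls of a free corridor. Straight tubes are studied in [2], curved tubes in [3], and trapezoid tubes in [4]. The last two papers represent the walls by panels, following [5]. Later variants add speed constraints [6] and density feedback [7].

Our subject is the main result of Gao, Bai and Quan [4, Theorem 1]. Its proof quotes two lemmas from [2], one on line integral Lyapunov functions and one on safety. It then applies the invariant set theorem, examines the foremost agent at an equilibrium, removes that agent, and starts again. The analyses in [2], [3] and [7] also rest on the invariant set theorem.

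We keep the energy function of [4] and the usual barrier argument for separation, as in [2]. For arrival we use the cancellation of reciprocal forces, a classical device for following the center of a swarm; see, for example, [8]. Saturation destroys this cancellation for the velocities, but the unsaturated forces still cancel, and this bounds the gradient of the energy from below. The contributions are as follows.

- We prove the theorem from one differential inequality and one elementary lemma on the wall force, with explicit bounds on the smoothing parameters and the arrival time. The wall forces must not point backward, as in [4], and no agent may back out through the entrance, which [4] assumes tacitly.
- We prove safety instead of quoting it. The panel potential stays finite at the safety distance, so the walls need an argument beyond boundedness of the energy.
- We examine the hypotheses. The premise about the entrance cannot be dropped in general, but it can for long panels. The condition on the wall forces can be met exactly when neither leg slants inward.

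The proof consists of Section III and the Appendix. It does not use Sections IV and V.

## II. Problem Formulation

### A. Agent Model

There are $M$ agents with positions $\mathbf p_i\in\mathbb R^2$ and speed limits $v_i>0$. Under a command $\mathbf f_i$, which we call a force, agent $i$ obeys
$$
\dot{\mathbf p}_i=\kappa_i\mathbf f_i,\qquad \kappa_i=\frac{v_i}{\max(v_i,\|\mathbf f_i\|)}>0. \tag{1}
$$
Its *safety area* $\mathcal S_i$ is the closed disc of radius $r_{\rm s}$ about $\mathbf p_i$. Two agents interact within the distance $R=r_{\rm s}+r_{\rm a}$, where $r_{\rm a}>r_{\rm s}$ is the avoidance radius.

### B. Trapezoid Virtual Tube Model

Let $[\mathbf p_{\rm fl},\mathbf p_{\rm fr}]$ be the finishing line and $\mathbf t$ its forward unit normal. The *depth* of a point is $x(\mathbf p)=\mathbf t\cdot(\mathbf p_{\rm fr}-\mathbf p)$, and we write $x_i=x(\mathbf p_i)$. The tube is the trapezoid
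$$
\mathcal T=\{\mathbf p:\ 0\le x(\mathbf p)\le L,\ \ \mathbf n_\ell\cdot(\mathbf p-\mathbf p_{{\rm f}\ell})\ge0\ \text{ for }\ell={\rm l},{\rm r}\}, \tag{2}
$$
where $\mathbf n_{\rm l},\mathbf n_{\rm r}$ are the inward unit normals of the legs. The base at depth $L$ is the *entrance*. We allow it to be a single point.

### C. Virtual Tube Passing Problem

Fix $\epsilon_0>0$.

**Assumption 1.** The discs $\mathcal S_i(0)$ lie in $\mathcal T$ and meet neither the legs nor one another.

**Assumption 2.** Agent $i$ *arrives* when $x_i\le\epsilon_0$. From then on it interacts with neither the walls nor the other agents. Until then it is *active*.

**Assumption 3.** No active agent backs out through the entrance: $x_i\le L$ for as long as the solution exists.

The task is to make every agent arrive while the safety areas of active agents avoid one another and the legs.

**Remark 1.** Assumptions 1 and 2 come from [4]. Initial contact with a leg is excluded because the controller is undefined there. Assumption 3 is not listed in [4], but the proof there treats the agents as lying in $\mathcal T$. It applies condition (7) below at their positions, although its safety lemma says nothing about the entrance. Example 1 shows that the theorem is false if Assumption 3 is simply omitted.

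## III. Distributed Control for Passing a Trapezoid Virtual Tube

The gains $k_1,k_2,k_3>0$ are arbitrary. The smoothing parameters are $\epsilon_{\rm m},\epsilon_{\rm s}\in(0,1]$.

### A. Barrier Function between Agents

For two agents at distance $\rho>0$, the barrier of [4] is
$$
U(\rho)=\frac{k_2\,\sigma(\rho)}{(1+\epsilon_{\rm m})\rho-2r_{\rm s}\,s\big(\rho/(2r_{\rm s})\big)}.
$$
Here $\sigma$ equals $1$ up to $2r_{\rm s}$ and $0$ from $R$ on, with the decreasing $C^1$ cubic interpolation in between. The function $s(y)$ is $\min(y,1)$ with its corner rounded by a tangent circular arc of radius $\epsilon_{\rm s}$. Thus
$$
0\le s(y)\le\min(y,1),\qquad 0\le s'\le1,\qquad s(1)\ge1-\epsilon_{\rm s}.
$$
The denominator of $U$ is therefore positive and increasing. So $U$ is nonnegative and nonincreasing, $U'$ is locally Lipschitz, and
$$
U(\rho)\le\frac{k_2}{\rho-2r_{\rm s}}\quad(\rho>2r_{\rm s}),\qquad
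U(2r_{\rm s})\ge\frac{k_2}{2r_{\rm s}(\epsilon_{\rm m}+\epsilon_{\rm s})}. \tag{3}
$$

### B. Panel Potential of a Wall

The *panel* $\Gamma_\ell=[\mathbf p_{{\rm f}\ell},\mathbf e_\ell]$ is a segment that contains leg $\ell$ and may extend behind the entrance. Put $d_\ell(\mathbf p)=\operatorname{dist}(\mathbf p,\Gamma_\ell)$. Where $d_\ell>r_{\rm s}$, its potential and force are the arc length integrals
$$
W_\ell(\mathbf p)=k_3\int_{\Gamma_\ell}\ln\frac{\Delta}{\|\mathbf p-\mathbf q\|-r_{\rm s}}\,{\rm d}q, \tag{4}
$$
$$
\mathbf w_\ell(\mathbf p)=-\nabla W_\ell(\mathbf p)=k_3\int_{\Gamma_\ell}\frac{\mathbf p-\mathbf q}{\|\mathbf p-\mathbf q\|}\,\frac{{\rm d}q}{\|\mathbf p-\mathbf q\|-r_{\rm s}}. \tag{5}
$$
The constant $\Delta=\operatorname{diam}(\mathcal T\cup\Gamma_{\rm l}\cup\Gamma_{\rm r})$ makes $W_\ell\ge0$ in $\mathcal T$ and does not affect the force.

**Remark 2.** The potential is described as repulsive in [4], but its logarithm is printed with the attracting sign. Formula (4) corrects the sign. Note also that $W_\ell$ is bounded in $\mathcal T$. Indeed, if $\mathbf q_0\in\Gamma_\ell$ is nearest to $\mathbf p$, then $\|\mathbf p-\mathbf q\|^2\ge r_{\rm s}^2+\|\mathbf q-\mathbf q_0\|^2$, so the singularity in (4) is integrable. The force, however, is unbounded.

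**Lemma 1.** Let $d_\ell(\mathbf p^*)=r_{\rm s}$, let $\mathbf q_\ell\in\Gamma_\ell$ be nearest to $\mathbf p^*$, and put $\boldsymbol\nu_\ell=(\mathbf p^*-\mathbf q_\ell)/r_{\rm s}=\nabla d_\ell(\mathbf p^*)$. As $\mathbf p\to\mathbf p^*$ with $d_\ell(\mathbf p)>r_{\rm s}$,
$$
\mathbf w_\ell(\mathbf p)=\mu_\ell(\mathbf p)\big(\boldsymbol\nu_\ell+o(1)\big),\qquad\text{where }\mu_\ell(\mathbf p)\to+\infty.
$$

*Proof.* Formula (5) integrates unit vectors against the positive weight $k_3/(\|\mathbf p-\mathbf q\|-r_{\rm s})$. Let $\mu_\ell$ be the total weight. It tends to infinity because
$$
\|\mathbf p-\mathbf q\|-r_{\rm s}\le\|\mathbf p-\mathbf p^*\|+\|\mathbf q-\mathbf q_\ell\|
$$
and $\int_0^1{\rm d}z/z$ diverges. Outside any neighborhood of $\mathbf q_\ell$ the weight stays bounded, since the nearest point is unique. So the normalized weight concentrates at $\mathbf q_\ell$, where the unit vector tends to $\boldsymbol\nu_\ell$. $\square$

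### C. Distributed Swarm Controller

Let $I$ be the set of active agents, $\rho_{ij}=\|\mathbf p_i-\mathbf p_j\|$, and $b_{ij}=-U'(\rho_{ij})/\rho_{ij}$. The controller of [4] is (1) with
$$
\mathbf f_i=\min(k_1x_i,v_i)\,\mathbf t+\sum_{j\in I\setminus\{i\}}b_{ij}(\mathbf p_i-\mathbf p_j)+\mathbf w_{\rm l}(\mathbf p_i)+\mathbf w_{\rm r}(\mathbf p_i) \tag{6}
$$
for $i\in I$. An agent that has arrived keeps only the first term, so its depth stays in $(0,\epsilon_0]$. As in [4], the panels must never push backward:
$$
\mathbf t\cdot\mathbf w_\ell(\mathbf p)\ge0\quad\text{whenever }\mathbf p\in\mathcal T,\ d_\ell(\mathbf p)>r_{\rm s},\ \ell\in\{{\rm l},{\rm r}\}. \tag{7}
$$

### D. Stability Analysis

The energy of the active agents is
$$
V=\sum_{i\in I}P_i(\mathbf p_i)+\sum_{\substack{i,j\in I\\ i<j}}U(\rho_{ij}),\qquad
P_i(\mathbf p)=\int_0^{x(\mathbf p)}\min(k_1z,v_i)\,{\rm d}z+W_{\rm l}(\mathbf p)+W_{\rm r}(\mathbf p).
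$$
Since $\mathbf f_i=-\nabla_{\mathbf p_i}V$, between arrivals we have
$$
\dot V=-\sum_{i\in I}\|\mathbf f_i\|\min(\|\mathbf f_i\|,v_i). \tag{8}
$$
Define
$$
a=\min(k_1\epsilon_0,v_1,\dots,v_M),\qquad
E=\sum_{i=1}^MP_i(\mathbf p_i(0))+\sum_{i<j}\frac{k_2}{\rho_{ij}(0)-2r_{\rm s}}.
$$
A disc in $\mathcal T$ that misses a leg misses the whole line through it, so Assumption 1 makes $E$ finite and positive. Neither constant depends on $\epsilon_{\rm m}$ or $\epsilon_{\rm s}$, and $V(0)\le E$ by (3).

We can now state [4, Theorem 1] with explicit constants.

**Theorem 1.** Under Assumptions 1–3, let the agents follow (1) and (6), with panels that satisfy (7). Suppose that
$$
\epsilon_{\rm m}+\epsilon_{\rm s}<\frac{k_2}{2r_{\rm s}E}. \tag{9}
$$
Then the solution exists for all $t\ge0$, and:

1. every agent satisfies $x_i(t)\le\epsilon_0$ for all $t\ge t_1=E/a^2$;
2. any two active agents are always more than $2r_{\rm s}$ apart;
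3. every active agent is always more than $r_{\rm s}$ away from both legs.

*Proof.* The proof is in the Appendix. $\square$

## IV. Passing a Tube with Long Panels

The design rule in [4] is to take the panels long enough. We show that this rule makes Assumption 3 unnecessary in every tube where (7) can hold. Let $\mathcal T^+$ be the set (2) with $L$ replaced by $L^+=L+(M-1)R$. It is a trapezoid or a triangle.

**Proposition 1.** Let Assumptions 1 and 2 hold.

(i) If some panels satisfy (7), then neither leg slants inward, that is, $\mathbf t\cdot\mathbf n_\ell\ge0$ for both $\ell$.

(ii) If neither leg slants inward and both panels have length at least $2\operatorname{diam}\mathcal T^+$, then (7) holds on $\mathcal T^+$. Moreover, Theorem 1 holds without Assumption 3, with $\Delta$ and $E$ computed for $\mathcal T^+$.

*Proof.* (i) Slide $\mathcal S_1(0)$ parallel to the finishing line until it touches leg $\ell$. There $\boldsymbol\nu_\ell=\mathbf n_\ell$, so Lemma 1 and (7) give $\mathbf t\cdot\mathbf n_\ell\ge0$.

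(ii) Let $\boldsymbol\tau_\ell$ be the unit vector pointing from $\mathbf e_\ell$ to $\mathbf p_{{\rm f}\ell}$. Integrating (5) along the panel gives
$$
\boldsymbol\tau_\ell\cdot\mathbf w_\ell(\mathbf p)=k_3\ln\frac{\|\mathbf p-\mathbf e_\ell\|-r_{\rm s}}{\|\mathbf p-\mathbf p_{{\rm f}\ell}\|-r_{\rm s}}. \tag{10}
$$
On $\mathcal T^+$ this is nonnegative by the choice of length, and $\mathbf n_\ell\cdot\mathbf w_\ell\ge0$ by (5). Since $\mathbf t$ is a nonnegative combination of $\boldsymbol\tau_\ell$ and $\mathbf n_\ell$, condition (7) holds on $\mathcal T^+$.

Let $y_1\le\dots\le y_M$ be the sorted depths of all agents. We claim that, as long as the active agents stay in $\mathcal T^+$,
$$
y_k\le L-r_{\rm s}+(k-1)R\qquad(k=1,\dots,M).
$$
This is true initially. Assume the claim for the indices below $k$. Whenever $y_k$ exceeds its bound, all agents of smaller depth are more than $R$ ahead. Since $b_{ij}\ge0$, no term of (6) then pushes an agent of depth $y_k$ backward. The function $y_k$ is Lipschitz, and almost everywhere its derivative equals $\dot x_i$ for an agent at that depth. Hence $y_k$ cannot rise above its bound.

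Thus no agent reaches depth $L^+$. Assumption 3 therefore holds for $\mathcal T^+$, and we apply Theorem 1 to that tube. $\square$

Part (i) corrects the assertion in [4] that long panels satisfy (7) in every trapezoid.

## V. Examples

The following examples justify our reading of the theorem.

**Example 1 (backing out).** Take a rectangle of length $7$ and width $4$, with panels of length $14$. Condition (7) holds by (10). Let $r_{\rm s}=k_1=\epsilon_0=1$ and $r_{\rm a}=9$. Place two agents on the axis at depths $2$ and $5$, with $v_1=0.1$ and $v_2=1$. By symmetry they stay on the axis, and agent 1 only moves forward while it is ahead.

At depth $8$ the forward wall force is
$$
2k_3\ln\frac{\sqrt{40}-1}{\sqrt{68}-1}<0.
$$
Fix $k_3$ so that this is less than $-1$. For $\rho\in[3,7]$ we have $-U'(\rho)\ge k_2|\sigma'(\rho)|/(2\rho)\ge ck_2$, with $c>0$ independent of $\epsilon_{\rm m},\epsilon_{\rm s}$. So for large $k_2$, agent 2 retreats at unit speed and reaches depth $8$ at time $3$, while agent 1 is still active. At that depth its total force points backward, whether or not agent 1 has arrived. Hence agent 2 never arrives, however small $\epsilon_{\rm m}$ and $\epsilon_{\rm s}$ are.

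**Example 2 (dependence on the initial positions).** Fix $\epsilon_{\rm m},\epsilon_{\rm s}$ and a large rectangle satisfying (7). Put two active agents abreast at distance exactly $2r_{\rm s}$, with $v_1>v_2$ and with $\mathcal S_1$ almost touching a leg. By Lemma 1, agent 1 moves toward agent 2 at a speed close to $v_1$, so their distance drops below $2r_{\rm s}$. By continuous dependence, this also happens from a slightly larger initial distance.

So no single choice of $\epsilon_{\rm m},\epsilon_{\rm s}$ serves all initial positions. By Remark 2 and (9), one choice does serve all those with $\rho_{ij}(0)\ge2r_{\rm s}+\delta$, for any fixed $\delta>0$.

**Remark 3.** We do not treat [4, Theorem 2], which concerns connected quadrangles and a different, non-gradient controller. That statement cannot hold for all initial positions. A single symmetric trapezoid that tapers gently to an exit of width $3r_{\rm s}$ meets its width hypothesis. Two identical agents that start as mirror images remain so while they are safe, by uniqueness of solutions. They then need a width above $4r_{\rm s}$, so they cannot arrive safely when $\epsilon_0$ is small.

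## VI. Conclusion

When the walls never push backward and the agents do not back out, the unsaturated forces have a mean forward component of at least $a$. The energy then falls at a rate of at least $a^2$, which yields both the arrival time and the separation of the agents. The growth of the panel force keeps the agents off the walls. Tubes with a leg that slants inward violate the wall condition of [4] and need a different analysis.

## Appendix: Proof of Theorem 1

For a fixed active set, the closed loop is locally Lipschitz wherever the active agents have distinct positions and satisfy $d_{\rm l},d_{\rm r}>r_{\rm s}$. The active set changes at most $M$ times. So there is a unique maximal solution in this domain, defined on an interval $[0,T)$. On this interval active agents cross neither a leg nor the finishing line, so by Assumption 3 they lie in $\mathcal T$.

**Step 1: arrival.** Sum (6) over $I\neq\varnothing$. The pair forces cancel because $b_{ij}=b_{ji}$, so (7) gives
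$$
\sum_{i\in I}\mathbf t\cdot\mathbf f_i\ \ge\ \sum_{i\in I}\min(k_1x_i,v_i)\ \ge\ |I|\,a.
$$
Some active agent therefore has $\|\mathbf f_i\|\ge a$, and (8) yields $\dot V\le-a^2$. An arrival only deletes nonnegative terms from $V$. Hence, as long as any agent is active,
$$
0<V(t)\le E-a^2t. \tag{11}
$$
In particular, no agent is active at a time $t\ge t_1$.

**Step 2: separation.** By (11), (9) and (3), any two active agents satisfy $U(\rho_{ij})\le E<U(2r_{\rm s})$. Since $U$ is nonincreasing, $\rho_{ij}>2r_{\rm s}$.

**Step 3: the walls.** It remains to show that $T=\infty$, since assertion 3 holds throughout the domain. Suppose that $T<\infty$. Speeds are bounded, so all positions converge as $t\uparrow T$. By Step 2, the solution can be continued unless some agent $i$, active on $[0,T)$, tends to a point $\mathbf p^*$ for which
$$
J=\{\ell:\ d_\ell(\mathbf p^*)=r_{\rm s}\}\neq\varnothing.
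$$
The function $D=\sum_{\ell\in J}(d_\ell-r_{\rm s})$ is $C^1$ near $\mathbf p^*$. In the notation of Lemma 1, its gradient at $\mathbf p^*$ is $\mathbf u=\sum_{\ell\in J}\boldsymbol\nu_\ell$.

*Suppose that $\mathbf u\ne\mathbf 0$.* As $\mathbf u$ is a sum of one or two unit vectors, $\mathbf u\cdot\boldsymbol\nu_\ell=\|\mathbf u\|^2/|J|>0$ for each $\ell\in J$. All terms of (6) stay bounded except the $\mathbf w_\ell$ with $\ell\in J$. Lemma 1 therefore gives
$$
\nabla D(\mathbf p_i)\cdot\mathbf f_i=\sum_{\ell\in J}\mu_\ell\big(\mathbf u\cdot\boldsymbol\nu_\ell+o(1)\big)+O(1)\longrightarrow+\infty.
$$
By (1), $D(\mathbf p_i(t))$ is increasing near $T$. This is impossible, because it is positive and tends to $0$.

*Suppose that $\mathbf u=\mathbf 0$.* Then the disc of radius $r_{\rm s}$ about $\mathbf p^*$ touches the two panels at the ends $\mathbf q_{\rm l},\mathbf q_{\rm r}$ of a diameter. Lemma 1 and (7) give $\mathbf t\cdot\boldsymbol\nu_\ell\ge0$ for both $\ell$, so both products vanish. The diameter is thus a cross section of $\mathcal T$, at depth at least $\epsilon_0$. Neither $\mathbf q_\ell$ is the rear end of its panel. Otherwise that panel would lie ahead of the opposite contact point, at distance $2r_{\rm s}$ from it, and its force there would point backward, contrary to (7). So both contact points are interior to their panels, and both panels are tangent to the disc. Then $\mathcal T$ is a rectangle of width $2r_{\rm s}$, which contradicts Assumption 1.

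Hence $T=\infty$. $\square$
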